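# Power Spectra Separation via Uncalibrated One-Bit Energy Detectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Separating the power spectra of more emitters than sensors has relied on synchronized sensors that measure cross-spectra. In this work, we show that neither phase coherence nor calibration is needed. We consider $N\ge4$ sensors that share only their time frames and frequency bins. Each reports one energy-detection bit per frame and bin, with unknown gains, phases, thresholds and noise spectra. For $K\ge3$ Gaussian emitters and frequency-flat channels, the exact bit statistics determine each emitter's share of the power at every sensor and bin, for almost all channels and spectra, if $K\le N^2-3N+1$ and there are at least $2NK$ bins. The bound on $K$ is sharp, and it becomes $(N-1)^2$ without noise. On generic spectra, a synchronized and calibrated array can separate at most one more emitter. The shares give the spectra up to scale if one sensor is calibrated or has white noise. For Rayleigh channels, i.i.d. bounded spectra, $N\le K\le N^2/\mathrm{polylog}\,N$ and $NK$ to $N^{10}$ bins, we also give a polynomial-time algorithm that, with high probability, restores the coherent cross-spectra up to scalings and conjugation.**

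***Index Terms*—Spectra separation, energy detection, identifiability, self-calibration, closure phase, under-determined mixtures.**

## I. Introduction

A sensor network that monitors a shared band is most useful when it can tell how much power each emitter places at each frequency. Recovering these spectra without knowing the channels is the power spectra separation problem [1], [2]. The sensors should be cheap, and the emitters often outnumber them. These two demands have appeared to conflict.

The conflict is made explicit by Fu, Sidiropoulos and Ma [1]. They assume local dominance, meaning that every emitter has a frequency to itself. Under this assumption, $N$ asynchronous sensors separate $K\le N$ emitters, whereas synchronized sensors separate $K\le N^2$. With synchronized sensors, local dominance can be traded for tensor decomposition [3]. Generic noiseless mixtures are then identifiable for $K\le(N-1)^2$ [4], and algebraic algorithms reach a constant fraction of this number [5], [6]. All of these quadratic bounds use cross-spectra whose gains and phases are consistent across the band.

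Simpler receivers have been studied in several forms. One-bit power measurements recover an aggregate spectrum [7], power sensors can assist a coherent microphone array [8], and sources can be separated from compressed waveforms [9]. Optics and radio astronomy supply two further ideas. Correlations of intensities carry information about coherence [10], [11], and *closure quantities* are immune to unknown antenna gains and phases [12], [13]. Identifiability theory for blind calibration, however, typically assumes a known sensing matrix [14], [15]. In spectra separation that matrix is unknown, and uncalibrated sensors distort it differently in every bin. To our knowledge, it was not known whether $K>N$ fully overlapping spectra can be separated in this setting.

*Contributions:* The first contribution is the exact number of emitters that uncalibrated one-bit energy detectors can separate (Theorem 1). For Gaussian emitters, generic flat channels, generic spectra and enough bins, it is $N^2-3N+1$ under unknown sensor noise and $(N-1)^2$ without noise. Local dominance is not used. Synchronization, calibration and unquantized samples together add at most one emitter. The main step is a rigidity property: the subspace spanned by the emitters' spatial signatures can be recovered even though each of its points is seen through different unknown row and column scalings.

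The second contribution is a polynomial-time self-calibration algorithm (Theorem 2). For random channels and spectra and up to $N^2/\mathrm{polylog}\,N$ emitters, it converges linearly, without any supplied initial guess, to the cross-spectra of a coherent array. Both results concern exact statistics, i.e., the limit of many frames.

*Notation:* $\overline X$, $X^T$ and $X^H$ denote conjugate, transpose and Hermitian transpose, and $\jmath=\sqrt{-1}$. The entrywise product is $\circ$, and $\mathrm{off}(X)$ is $X$ with its diagonal set to zero. For $u\in\mathbb C^N$, we write $u\bullet X=\mathrm{Diag}(e^{u})X\,\mathrm{Diag}(e^{u})^H$. The adjoint of a real-linear map is marked by $^*$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for maps. An $N\times N$ matrix that is treated as a vector carries the Frobenius norm.

## II. Power Spectra Separation From Energy-Detection Bits

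### A. Signal Model

As in [1], the emitters are uncorrelated and stationary, and the channel matrix $A=[a_1,\dots,a_K]\in\mathbb C^{N\times K}$ does not depend on frequency. We model the Fourier coefficients in frame $t$ and bin $f\in\{1,\dots,F\}$ as

$$y_f(t)\sim\mathcal{CN}(0,C_f),\qquad C_f=A\,\mathrm{Diag}(s_f)A^H+\mathrm{Diag}(\eta_f).\tag{1}$$

The rows of $S=[s_1,\dots,s_F]$ are the power spectra. In the *noisy model*, the $\eta_{if}>0$ are arbitrary and unknown. In the *noiseless model*, $\eta_f=0$. Sensor $i$ reports

$$b_{if}(t)=1\big\{|g_{if}\,e^{\jmath\psi_{if}(t)}\,y_{if}(t)|^2>\theta_{if}\big\}.\tag{2}$$

The gains $g_{if}\neq0$, phases $\psi_{if}(t)$ and thresholds $\theta_{if}>0$ are arbitrary and unknown. Thus the sensors need common frames and bins, but no common carrier phase. By the *bit statistics* we mean the joint laws of the bits of any three sensors in the same frame and bin.

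A filter common to all sensors cannot be told apart from a filter common to all emitters and noises. We therefore aim at the *power shares*

$$p_{ikf}=|a_{ik}|^2s_{kf}/[C_f]_{ii}.\tag{3}$$

The shares are *identifiable* if every parameter set of the same model that has at most $K$ emitters and the same bit statistics has the same shares, after one relabeling of the emitters. The competing channels and nonnegative spectra are unrestricted.

*Remark 1:* The shares determine $S$ up to row and column scaling. In the noisy model they also give every signal-to-noise ratio, since $|a_{ik}|^2s_{kf}/\eta_{if}=p_{ikf}/(1-\sum_lp_{ilf})$. Hence, if one sensor is known to have white noise, each spectrum is determined up to a constant factor, which is the ambiguity in [1]. The same holds if $\theta_{if}/|g_{if}|^2$ is known for one sensor, because its detection rate then gives $[C_f]_{ii}$.

### B. From Bits to Closure Quantities

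Call a covariance $C$ *regular* if its $3\times3$ principal submatrices are nonsingular and no product $C_{ij}C_{jl}C_{li}$ or $C_{ij}C_{jl}C_{lm}C_{mi}$ with distinct indices is real. If $s_f$ has three positive entries, then $C_f$ is regular for almost every $A$. Indeed, each condition fails only on an algebraic set, and two emitters with channels $\mathbf 1$ and $e_i+\jmath e_j$ already make the above products non-real.

**Lemma 1:** *Let $C_f$ be regular. If a covariance $C_f'$, with any gains and thresholds, gives the same bit statistics, then*

$$C_f'=EC_fE^H\quad\text{or}\quad C_f'=E\,\overline{C_f}\,E^H\tag{4}$$

*for an invertible diagonal $E$. A matrix of this form can be computed by inverting $O(N^3)$ monotone scalar functions.*

The proof is in Appendix A. It adapts a Laplace-transform device of Royen [16]; recovering a matrix from its principal minors is classical [17].

### C. The Under-Determined Case

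Lemma 1 leaves $2N-1$ real unknowns and a conjugation in every bin. The low-rank structure across bins, on which [1]–[6] rely, is therefore lost. Our main result is that identifiability survives.

**Theorem 1:** *Let $N\ge4$ and $K\ge3$. Set $K_\star=N^2-3N+1$ in the noisy model and $K_\star=(N-1)^2$ in the noiseless model. The following hold for almost every $(A,S)$ with $S>0$, and for all noise spectra, gains, phases and thresholds.*

*(a) If $K\le K_\star$ and $F\ge2NK$, the power shares are identifiable.*

*(b) If $K>K_\star$, they are not identifiable for any $F$. If also $F\ge\binom{K+3}{4}$, not even $S$ is determined up to row permutation and row and column scaling.*

*(c) If $K>K_\star+1$ and $F\ge K$, then $S$ is not determined up to row permutation and scaling even by $C_1,\dots,C_F$ themselves.*

The proof is in Appendix B. For example, ten noisy one-bit detectors separate 71 emitters, and ten ideal coherent receivers cannot separate 73 with generic spectra. Part (c) is essentially known (cf. [6]) and is included for comparison.

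*Remark 2:* The two limits nearly coincide because the distortion in (4) multiplies $C_f$ entrywise by a rank-one matrix. A coherent array needs the span of the signatures $a_ka_k^H$ to avoid other rank-one matrices. The detectors need it to avoid rank-one distortions of its own points. Both requirements consume $2N-1$ dimensions. What does increase is the number of bins used, from $K$ for a coherent array to $2NK$ here.

## III. Polynomial-Time Self-Calibration

### A. Proposed Algorithm

Let $Y_f$ be the off-diagonal part of the matrix delivered by Lemma 1. We seek scalings under which $Y_1,\dots,Y_F$ span only $K$ dimensions. Alternating between a model and the gains is the usual self-calibration loop [18]. Here it is preceded by a coarse alignment, which uses the fact that nonnegative spectra make different bins positively correlated.

Let $\mathcal V$ be the real space of Hermitian matrices with zero diagonal, and let $\mathcal U=\{u\in\mathbb C^N:\mathbf 1^Tu=0\}$, also viewed as a real space. For $X\in\mathcal V$, define $J_X:\mathcal U\to\mathcal V$ by $[J_Xu]_{ij}=(u_i+\overline u_j)X_{ij}$. This is the derivative of $u\mapsto u\bullet X$ at zero. Let $\mathcal Z$ be the convex set of $z=[z_1,\dots,z_F]\in\mathcal U^F$ with $\sum_fz_f=0$ and all real and imaginary parts in $[-r,r]$.

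**Algorithm 1: Blind Self-Calibration.**

**Input:** $Y_1,\dots,Y_F$; $K$; $r$.

1. For each $f$, solve $\sum_{j\ne i}(x_i+x_j)=\sum_{j\ne i}\log|[Y_f]_{ij}|$, $i=1,\dots,N$, and set $Y_f:=(-x)\bullet Y_f$.
2. For each $f\ge2$, replace $Y_f$ by $\overline{Y_f}$ if this increases $|[Q^2]_{21}|$, where $Q=Y_f\circ\overline{Y_1}$. With the resulting $Q$, let $x_i=\arg[Q^2]_{i1}$ and set $Y_f:=(-\jmath x)\bullet Y_f$.
3. Let $Y_0=\frac1F\sum_fY_f$ and $\kappa=\frac{2}{NF}\sum_f\|Y_f-Y_0\|_F^2$. Let $P$ project $\mathcal V$ onto the orthogonal complement of the range of $J_{Y_0}$. Set $z=0$.
4. Repeat:
   - form the matrix with columns $P(z_f\bullet Y_f)$, and subtract its best rank-$K$ approximation to obtain $[R_1,\dots,R_F]$;
   - replace $z$ by the projection of $[z_f-\kappa^{-1}J_{Y_f}^*R_f]_f$ onto $\mathcal Z$.

**Output:** $\widehat X_f=z_f\bullet Y_f$.

The projector $P$ removes the directions in which calibration errors are amplified by the mean of the spectra. Each iteration costs one singular value decomposition and one convex quadratic program.

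### B. Recovery Guarantee

**Theorem 2:** *There are absolute constants $c_0,c_1$ with the following property. Let $A$ have i.i.d. $\mathcal{CN}(0,1)$ entries. Let $S$ be independent of $A$, with i.i.d. entries from a fixed non-degenerate law on $[0,1]$. Suppose that*

$$N\le K\le N^2/\log^{c_1}N,\qquad NK\le F\le N^{10},\qquad r=N^{-1/2}\log^{c_0}N.$$

*With probability tending to one as $N\to\infty$, the following holds for all noise spectra, gains, phases and thresholds. After replacing $A$ by $\overline A$ if necessary, there are an invertible diagonal $D$ and numbers $\lambda_f>0$ such that the output after $m$ iterations satisfies*

$$\sum_f\|\widehat X_f-X_f\|_F^2\le4^{-m}\sum_f\|X_f\|_F^2,\qquad X_f=\lambda_f\,\mathrm{off}(DC_fD^H).$$

The proof is in Appendix C. The point is that one matrix $D$ serves all bins.

*Remark 3:* The limits $X_f$ can be passed to a coherent method. Their upper-right $n_1\times n_2$ blocks, with $n_1=\lfloor N/2\rfloor$ and $n_2=N-n_1$, span the same space as $K$ generic rank-one matrices, up to common row and column scalings. By [5, Corollary 3], these matrices are found in polynomial time, in exact arithmetic, when $K\le(n_1-1)(n_2-1)/4$. The success condition of that method is unaffected by the scalings. Expanding the blocks in this basis gives $S$ up to row permutation and row and column scaling. We do not analyze the sensitivity of this last step.

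## IV. Conclusion

In this work, we determined how many Gaussian emitters with generic flat channels and spectra can be separated by uncalibrated one-bit energy detectors. The number is quadratic in the number of sensors and within one of the coherent limit. For random instances, coherence can be restored in polynomial time up to a polylogarithmic factor from that limit. Closing this gap and finding the required number of frames remain open. No numerical experiments are reported here.

## Appendix A: Proof of Lemma 1

Fix a bin, and normalize both covariances to unit diagonal, obtaining $R$ and $R'$. The normalized power $\xi_i$ of sensor $i$ is exponential with mean one. Its detection rate therefore determines its normalized threshold $\vartheta_i>0$.

Restrict attention to a set $I$ of two or three sensors. The Laplace transform of $\xi=(\xi_i)_{i\in I}$ is $1/\Delta_R$, where

$$\Delta_R(\omega)=\sum_{I'\subseteq I}\det(R_{I'})\prod_{i\in I'}\omega_i .$$

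Hence its distribution function $\Phi_R$ has transform $1/(\Delta_R\prod_i\omega_i)$. Suppose that $R_I$ and $R_I'$ have the same proper principal minors. Then $\Phi_R-\Phi_{R'}$ has transform $(\det R_I'-\det R_I)/(\Delta_R\Delta_{R'})$, so

$$\Phi_R-\Phi_{R'}=(\det R_I'-\det R_I)\,q\quad\text{a.e.}$$

Here $q$ is the density of $\xi+\xi'$, with $\xi'$ drawn independently under $R'$. Since $R_I$ is nonsingular, $\xi$ has a continuous positive density on the orthant. Also, $\xi'$ has mass near the origin. Thus $q$ is bounded away from zero near $\vartheta$. Both distribution functions are continuous, so the observed probability $\Phi_R(\vartheta)$ is strictly decreasing in $\det R_I$. Applying this to pairs and then to triples determines all $|R_{ij}|$ and all $\mathrm{Re}(R_{ij}R_{jl}R_{li})$.

Use diagonal unitary scalings to make the first rows of $R$ and $R'$ positive. For distinct $i,j\ge2$, the triple $(1,i,j)$ gives $R'_{ij}\in\{R_{ij},\overline{R_{ij}}\}$. Suppose that the choices differ within a triangle $i,j,l\ge2$, with $\{i,j\}$ the odd pair. Then

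$$\mathrm{Re}(R_{ij}R_{jl}R_{li})=\mathrm{Re}(\overline{R_{ij}}R_{jl}R_{li}),$$

so $\mathrm{Im}(R_{ij})\,\mathrm{Im}(R_{jl}R_{li})=0$. This contradicts regularity on the cycle $(1,i,j)$ or $(1,j,l,i)$. All choices therefore agree, which gives (4). The same steps construct a representative. ∎

## Appendix B: Proof of Theorem 1

### A. Preliminaries

Let $\Omega$ contain all pairs $(i,j)$ in the noiseless model, and all pairs with $i\ne j$ in the noisy model. Let $\delta=N$ and $\delta=N-1$, respectively. Then $n=|\Omega|=N\delta$ and $K_\star=n-2N+1$. We restrict matrices to $\Omega$ and regard them as vectors in $\mathbb C^\Omega$. Quotients are entrywise, and *generic* means outside a proper algebraic subset. Define

$$\mathcal T=\{(x_iy_j)_{(i,j)\in\Omega}:x,y\in(\mathbb C^\times)^N\},\qquad\mathfrak t=\{(u_i+v_j)_{(i,j)\in\Omega}:u,v\in\mathbb C^N\}.$$

The group $\mathcal T$ is a torus of dimension $2N-1$ with tangent space $\mathfrak t$. It is cut out by the equations $\prod_ex_e^{\nu_e}=1$ for integer vectors $\nu\perp\mathfrak t$. Let $\mathcal X$ be its closure in $\mathbb C^\Omega$, and let $\pi$ be the quotient map onto $(\mathbb C^\times)^\Omega/\mathcal T$. We use two facts.

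**(F1)** The coordinates are distinct characters of $\mathcal T$, hence linearly independent functions on it. In particular, a generic point of $\mathcal T$ lies outside any given proper subspace.

**(F2)** Every nonzero vector of $\mathfrak t$ has at least $\delta\ge3$ nonzero entries.

To see (F2), view $\Omega$ as a $\delta$-regular bipartite graph with vertex labels $u_i$ and $-v_j$. The labels are not all equal, and the support contains every edge that leaves a level set. Let the smaller side of this cut have $q\le N$ vertices. The cut has $\delta$ edges if $q=1$, and at least $q\delta-q^2/2$ otherwise. This concave function is at least $\delta$ at $q=2$ and $q=N$, which proves (F2).

Put $h_k=a_ka_k^H|_\Omega$ and $H=[h_1,\dots,h_K]$, and let $\mathcal L$ be the complex range of $H$. The pairs $(a,\overline a)$ are Zariski dense in $\mathbb C^{2N}$. Hence every property of generic $h_1,\dots,h_K\in\mathcal T$ holds for almost every $A$.

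**Lemma 2:** *For $3\le K\le K_\star$ and generic $h_1,\dots,h_K\in\mathcal T$:*

*(i) any $K$ coordinates form a basis of the dual of $\mathcal L$;*

*(ii) $\mathcal L\cap\mathcal X=\bigcup_k\mathbb Ch_k$;*

*(iii) $\mathcal L\cap(\mathcal T\circ x)=\mathbb C^\times x$ for generic $x\in\mathcal L$, so that $\pi$ maps $\mathbb P(\mathcal L)$ birationally onto its image;*

*(iv) $\mathcal L^T\ne\tau\circ\mathcal L$ for all $\tau\in\mathcal T$.*

*Proof:* Part (i) follows from (F1). Part (ii) is the generalized trisecant lemma [4, Theorem 4.6.14]. It states that if an irreducible projective variety lies in no hyperplane and has codimension at least $K$, then the span of $K$ generic points of it contains no other point of it. Here the codimension is $K_\star$.

For (iii), let $V_k=\mathfrak t+\mathcal L/h_k$. We first show that $\dim V_k=2N+K-2$ and that the $V_k$ are distinct. It suffices to treat $V_1,V_2$ with $h_1$ normalized to the all-one matrix. Write $h_2=xy^T$. The functionals

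$$X_{13}-X_{14}-X_{23}+X_{24},\qquad X_{12}-X_{14}-X_{32}+X_{34}$$

vanish on $\mathfrak t$. Their values at $1/h_2$ are their values at $h_2$ divided by $x_1x_2y_3y_4$ and $x_1x_3y_2y_4$, respectively. Thus $h_2$ and $1/h_2$ are independent modulo $\mathfrak t$. Since $2N-1+K\le n$, (F1) shows that $1/h_2,h_2,h_3,\dots,h_K$ are independent modulo $\mathfrak t$. This gives the dimension, and also $1/h_2\in V_2\setminus V_1$.

Consequently, $\pi$ embeds a neighborhood $U_k\subset\mathbb P(\mathcal L)$ of $h_k$ as a complex manifold through the identity, with tangent space $V_k/\mathfrak t$. For $k\neq1$, the set $\pi(U_1)\cap\pi(U_k)$ is therefore nowhere dense in $\pi(U_1)$ near the identity.

Now let $x\to h_1$ in $\mathcal L$, and let $x'\in\mathcal L\cap(\mathcal T\circ x)$ have unit norm. The point $x'\circ h_1/x$ lies in $\mathcal T$ and differs from $x'$ by $o(1)$. By (ii), every limit of $x'$ is a multiple of some $h_k$. So, for $x$ near $h_1$, the whole fiber of $x$ lies in $\bigcup_kU_k$. It follows that the fiber is a single point on a nonempty Euclidean open set. This condition is constructible, so it holds generically. In characteristic zero, a generically injective map is birational onto its image.

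For (iv), suppose that $\mathcal L^T=\tau\circ\mathcal L$. By (ii), $h_1^T/h_2^T$ is proportional to some $h_k/h_l$. Write $h_k=x_ky_k^T$, and take the ratio of entries $(1,3)$ and $(2,3)$. The first matrix gives a nonconstant monomial in the $y$'s, while the second gives a function of the $x$'s alone. Generically these differ. ∎

### B. Rigidity

The Jacobian inequality (5) below is an algebraic form of the equidimensional second main theorem [19]. We use it in the manner of the Noether–Fano method of birational geometry.

**Lemma 3:** *Let $\mathcal L$ be as in Lemma 2, and let $\mathcal L'\subseteq\mathbb C^\Omega$ be any subspace of dimension at most $K$. If $\mathcal L\cap(\mathcal T\circ\mathcal L')$ is Zariski dense in $\mathcal L$, then $\mathcal L'=\tau\circ\mathcal L$ for some $\tau\in\mathcal T$.*

*Proof:* No coordinate vanishes identically on $\mathcal L'$. The closure of $\pi(\mathbb P(\mathcal L'))$ is irreducible, has dimension at most $K-1$, and contains $\pi(\mathbb P(\mathcal L))$. By Lemma 2(iii), the two closures coincide and $\dim\mathcal L'=K$. Composing $\pi$ with its rational inverse on $\mathbb P(\mathcal L)$ gives a dominant map

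$$\phi=(\phi_e)_{e\in\Omega}:\mathcal L'\to\mathcal L,\qquad\phi(x)\in\mathcal T\circ x\ \text{ for generic }x,$$

where the $\phi_e$ are homogeneous polynomials of one degree $d\ge1$ with no common factor.

For an irreducible polynomial $p$ on $\mathcal L'$, let $w_p$ and $o_p$ list its multiplicities in the $\phi_e$ and in the coordinates $x_e$, respectively. Since $\prod_e(\phi_e/x_e)^{\nu_e}=1$ for every integer $\nu\perp\mathfrak t$, we have $w_p-o_p\in\mathfrak t$. Let $p$ range over the distinct irreducible factors of $\prod_e\phi_e$. Write $|w_p|$ for the sum of the entries of $w_p$, and put $\ell=\sum_p\deg p$. Then $\sum_p|w_p|\deg p=nd$.

By Lemma 2(i), the Jacobians of all $K$-tuples of the $\phi_e$ are nonzero multiples of one polynomial $\mathcal J$, of degree $K(d-1)$. Each $w_p$ has fewer than $K$ nonzero entries, since otherwise $p$ would divide every $\phi_e$. Choose a $K$-tuple that contains the support of $w_p$, and write $\phi_e=p^{w_{p,e}}\chi_e$. Then

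$$\mathrm d\phi_e=p^{w_{p,e}}\big(\mathrm d\chi_e+w_{p,e}\,\chi_e\,\mathrm dp/p\big).$$

Since $\mathrm dp\wedge\mathrm dp=0$, taking the exterior product shows that $p^{|w_p|-1}$ divides $\mathcal J$. Summing degrees gives $nd-\ell\le K(d-1)$, i.e.,

$$\ell\ge n+(n-K)(d-1).\tag{5}$$

Next, let $\ell_0\le n$ of the factors $p$ be proportional to coordinates. Every other factor has $o_p=0$, so $|w_p|\ge\delta$ by (F2). Hence $nd\ge\ell_0+\delta(\ell-\ell_0)$, which yields

$$\ell\le n+N(d-1).\tag{6}$$

Because $n-K\ge2N-1>N$, (5) and (6) force $d=1$.

The $\phi_e$ are now pairwise nonproportional linear forms, by Lemma 2(i). For $p=\phi_e$, the vector $w_p$ is the $e$th unit vector, which is not in $\mathfrak t$. So each $\phi_e$ is proportional to a coordinate. These $n$ forms exhaust the $n$ coordinates, and therefore $o_p$ is a unit vector too. By (F2), $w_p-o_p\in\mathfrak t$ forces $w_p=o_p$. Thus $\phi(x)/x$ is a constant element of $\mathcal T$, which proves the lemma. ∎

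### C. Proof of Part (a)

Fix $A$ satisfying Lemma 2. Call a tuple in $\mathcal X^K$ *bad* if neither its span $\mathcal L'$ nor $\mathcal L'^T$ has the form $\tau\circ\mathcal L$. For a bad tuple, Lemma 3 shows that

$$\{s\in\mathbb C^K:Hs\in(\mathcal T\circ\mathcal L')\cup(\mathcal T\circ\mathcal L'^T)\}$$

has dimension at most $K-1$. The matrices $S$ whose columns all lie in this set, for some bad tuple, thus form a constructible set of dimension at most

$$K(2N-1)+F(K-1)<KF.$$

Almost every real $S$ avoids it. Moreover, for almost every $S$, each $C_f$ is regular, each $Hs_f$ satisfies Lemma 2(iii), and $Hs_f\notin\mathcal T\circ\mathcal L^T$. The last claim follows from Lemma 3 and Lemma 2(iv).

Consider a competing parameter set, marked by primes and padded with zero channels if necessary. By Lemma 1, its tuple $(h_k')$ is not bad. Conjugating $A'$ does not change its shares, so we may assume $\mathcal L'=\tau\circ\mathcal L$. The second alternative in (4) would give $Hs_f\in\mathcal T\circ\mathcal L^T$. Hence $C_f'=E_fC_fE_f^H$ for every $f$. On $\Omega$, this scaling is entrywise multiplication by some $\tau_f\in\mathcal T$.

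The $h_k'$ lie in $\mathcal X$ and form a basis of $\mathcal L'$. By Lemma 2(ii), after relabeling, $h_k'$ is a nonzero multiple of $\tau\circ h_k$. By Lemma 2(iii), $\tau_f$ is a multiple of $\tau$. Comparing coefficients in $H's_f'=\tau_f\circ Hs_f$ gives

$$s_{kf}'\,a_k'a_k'^H=s_{kf}\,E_fa_ka_k^HE_f^H\quad\text{on }\Omega .$$

Both sides have rank one and nonzero off-diagonal entries. The identity $X_{ii}=X_{ij}X_{li}/X_{lj}$ extends the equality to the diagonal. Dividing by $[C_f']_{ii}=|[E_f]_{ii}|^2[C_f]_{ii}$ gives $p'_{ikf}=p_{ikf}$. ∎

### D. Proof of Parts (b) and (c)

Let $K>K_\star$. By (F1), $\mathcal L+\mathfrak t\circ h_1=\mathbb C^\Omega$, and hence the same holds with $h_1$ replaced by a generic $Hs_f$. Passing to real forms, $(u,s)\mapsto u\bullet Hs$ is a submersion at $(0,s_f)$ onto the Hermitian matrices restricted to $\Omega$.

Obtain $A'$ by multiplying $a_{31}$ by $1+\varepsilon$. For small $\varepsilon$, the implicit function theorem gives small $u_f$ and positive $s_f'$ with $u_f\bullet H's_f'=Hs_f$. In the noisy model, adjust the positive noise powers to match the diagonal as well. Absorbing $u_f$ into the gains leaves the bit statistics unchanged. But the shares determine $(|a_{3k}/a_{4k}|)_k$ up to scale and order. So they change for all but finitely many $\varepsilon$.

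Suppose next that $F\ge\binom{K+3}4$ and that $S'$ is a rescaled and row-permuted $S$. Absorb the row operations into $H'$, and let $\alpha_{ij},\alpha_{ij}'$ be the rows of $H,H'$, viewed as linear forms. The quartic

$$\alpha_{13}'\alpha_{24}'\alpha_{14}\alpha_{23}-\alpha_{14}'\alpha_{23}'\alpha_{13}\alpha_{24}$$

vanishes at the $F$ generic points $s_f$, hence identically. By unique factorization, $\alpha_{13}'$ is proportional to $\alpha_{13}$ or $\alpha_{24}$, and $\alpha_{14}'$ to $\alpha_{14}$ or $\alpha_{23}$. This leaves finitely many possibilities for $(a_{3k}'/a_{4k}')_k$ up to scale, and so finitely many $\varepsilon$. Part (b) follows.

For (c), if $K>n$, add a small real null vector of $H$ to $s_1$. Otherwise, the real span of the $h_k$ meets the manifold $\{u\bullet h_1\}$ transversally at $h_1$, in dimension $K+2N-1-n\ge2$. It thus contains a signature $h_1'=\sum_k\gamma_kh_k$ that is arbitrarily close, but not proportional, to $h_1$. Replace $h_1$ by $h_1'$, $s_{1f}$ by $s_{1f}/\gamma_1$, and $s_{kf}$ by $s_{kf}-\gamma_ks_{1f}/\gamma_1$ for $k\ge2$. In both cases the spectra stay positive, and all $C_f$ are preserved after adjusting the noise. Since the rows of $S$ are generic and $F\ge K$, the new spectra are not rescaled and reordered copies of the old ones. ∎

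## Appendix C: Proof of Theorem 2

Put $\beta=\sqrt K/N+N^{-1/4}$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $\|X\|\le Y\log^cN$ with probability $1-N^{-\omega(1)}$, for an absolute constant $c$ independent of $c_1$. We choose $c_1$ last, so that $\beta$ times every logarithmic factor below tends to zero. Only polynomially many events are used, so they hold simultaneously.

Besides the scalar and matrix Bernstein inequalities, we use three tools.

- **(T1)** A Gaussian polynomial of bounded degree is $\lesssim$ its $L^1$ norm, and hence its $L^2$ norm [20].
- **(T2)** Independent vectors $v_k\lesssim b$ in polynomial dimension satisfy $\sum_kv_kv_k^*\lesssim\|\sum_k\mathrm E\,v_kv_k^*\|+b^2$. This is the matrix Chernoff bound [21] after truncation.
- **(T3)** For independent $a_k$ and an independent copy $(a_k')$, the tail of $\|\sum_{k\ne l}\Psi_{kl}(a_k,a_l)\|$ is bounded, up to absolute constants, by that of $\|\sum_{k\ne l}\Psi_{kl}(a_k,a_l')\|$ [22].

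### A. Estimates for the Channel

Let $h_k=\mathrm{off}(a_ka_k^H)$ and $H=[h_1,\dots,h_K]:\mathbb R^K\to\mathcal V$. We repeatedly use $\|J_X\|\le2\sqrt N\max_{ij}|X_{ij}|$.

**Lemma 4:** *Fix $s,s'$ with bounded entries, and let $W=Hs$, $W'=Hs'$ and $\nu=s^Ts'$. Then:*

*(i) $W_{ij}\lesssim\sqrt K$, and $\|\sum_kJ_{h_k}v_k\|^2\lesssim K\sum_k\|v_k\|^2$ uniformly in $v_k\in\mathcal U$;*

*(ii) for $i\ne l$, $[(W\circ\overline{W'})^2]_{il}=N\nu^2+\tilde O(\sqrt NK^2)$ and $[(W\circ W')^2]_{il}\lesssim\sqrt NK^2$;*

*(iii) $J_W^*J_{W'}=2N\nu I+\tilde O(\beta NK)$;*

*(iv) $H^*H=N^2I+\tilde O(\beta N^2)$ and $H^*J_W\lesssim\beta N\sqrt{NK}$.*

*Proof:* The first claim of (i) is (T1). For the second, the norm is at most $2\|\sum_k(v_k\circ a_k)a_k^H\|_F$, and we have $a_{ik}\lesssim1$ and $\|A\|^2\lesssim K$.

Write $W\circ\overline{W'}=\nu(\mathbf 1\mathbf 1^T-I)+M$. Given row $i$ of $A$, the $M_{ij}$, $j\ne i$, are i.i.d. of size $\lesssim K$, with mean

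$$\mu_i=\sum_ks_ks_k'(|a_{ik}|^2-1)\lesssim\sqrt K.$$

Since $K\geq N$, the row sums of $M$ are $\lesssim\sqrt NK$. Given rows $i\ne l$, the products $M_{ij}M_{jl}$, $j\ne i,l$, are i.i.d. of size $\lesssim K^2$. By Wick's formula, their mean is

$$\mu_i\mu_l+\Big(\sum_ks_k^2a_{ik}\overline{a_{lk}}\Big)\Big(\sum_ks_k'^2\overline{a_{ik}}a_{lk}\Big)\lesssim K.$$

Hence $[M^2]_{il}\lesssim\sqrt NK^2$, and the first claim of (ii) follows. For $W\circ W'$, the corresponding conditional mean is a sum of two products of the second type above. This gives the second claim.

Bounding $\|M^2\|$ by its absolute row sums gives $M\lesssim N^{3/4}K$. Now

$$\langle J_Wu,J_{W'}v\rangle=\sum_{i\ne j}(u_i+\overline u_j)(\overline v_i+v_j)(\nu+M_{ij}).$$

Since $u$ and $v$ sum to zero, the term with $\nu$ equals $2N\nu\,\mathrm{Re}(v^Hu)+O(K)\|u\|\|v\|$. The term with $M$ is at most $2(\|M\mathbf 1\|_\infty+\|M\|)\|u\|\|v\|$. This proves (iii).

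For (iv), note that $\mathrm E\,h_kh_k^*=I$ on $\mathcal V$ and $h_k\lesssim N$, so $H\lesssim N$ by (T2). Let $B=\sum_lB_l$ be $H$ or $J_W$, where $B_l$ is $h_le_l^T$ or $s_lJ_{h_l}$. Let $B'=\sum_lB_l'$ be an independent copy. Conditioning on it and using (T1) and (T2),

$$\|H^*B'\|^2\lesssim K\|B'\|^2+\|B'\|_F^2,\qquad\sum_k\|h_k^*B_k'\|^2\lesssim\sum_k\|B_k'\|_F^2\lesssim KN^2 .$$

By (T3), the terms $k\ne l$ of $H^*B=\sum_{k,l}e_kh_k^*B_l$ contribute $\lesssim N\sqrt K$ for $B=H$, and $\lesssim K\sqrt N$ for $B=J_W$.

For $B=H$, the remaining terms are $\|h_k\|^2=N^2+\tilde O(N^{3/2})$. For $B=J_W$, they are the independent rows

$$u\mapsto2s_k\sum_i\mathrm{Re}(u_i)\,|a_{ik}|^2(\|a_k\|^2-|a_{ik}|^2),$$

of squared norm $\lesssim N^3$. By permutation symmetry, their second moments on real zero-sum vectors are multiples of the identity, of size $O(N^2)$. By (T2), they contribute $\lesssim(KN^2+N^3)^{1/2}\lesssim K\sqrt N$. Finally, $K\sqrt N\le\beta N\sqrt{NK}$. ∎

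### B. Steps 1–3

Let $\mu>0$ and $\sigma^2>0$ be the mean and variance of the entries of $S$. Put $\epsilon_f=(s_f-\mu\mathbf 1)/\sigma$ and $W_f=Hs_f$. We apply Lemma 4 conditionally on $S$. Inner products among $\mathbf 1,s_f,\epsilon_f,s_1$ are within $\tilde O(\sqrt K)$ of their means. With high probability every $C_f$ is regular, so Lemma 1 applies.

Given $S$ and row $i$ of $A$, the entries $[W_f]_{ij}$, $j\ne i$, are i.i.d. complex Gaussian, with variance $(\mu^2+\sigma^2)K(1+\tilde O(K^{-1/2}))$. Hence the average of their log-moduli is within $\tilde O(N^{-1/2})$ of a constant that does not depend on $i$ or $f$. After division by $N-1$, the system in Step 1 has an inverse of bounded $\ell_\infty$ norm. So Step 1 removes the gain moduli up to a common constant and factors $1+\tilde O(N^{-1/2})$.

These factors change the entries of $Q^2$ by $\lesssim\sqrt NK^2$. Since $s_f^Ts_1=\mu^2K+\tilde O(\sqrt K)$ for $f\ge2$, Lemma 4(ii) shows that Step 2 selects the orientation of bin 1. It also aligns the phases with those of bin 1 to within $\tilde O(N^{-1/2})$.

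Steps 3 and 4 commute with a common conjugation, positive factor and diagonal unitary scaling. We may therefore assume that

$$Y_f=\lambda_f\,(v_f\bullet W_f),\qquad v_f\in\mathcal U,\qquad\|v_f\|_\infty+|\lambda_f-1|\lesssim N^{-1/2}.$$

Let $v_0$ be the average of the $v_f$. Define $z_f^\star=v_0-v_f$ and $X_f=z_f^\star\bullet Y_f=\lambda_f(v_0\bullet W_f)$. These are the matrices in the theorem. We fix $c_0$ so that $z^\star\in\mathcal Z$.

Write $J_0=J_{H\mathbf 1}$ and $\tilde J_f=J_{H\epsilon_f}$, so that $J_{W_f}=\mu J_0+\sigma\tilde J_f$. The entries of $Y_0-\mu H\mathbf 1$ are $\lesssim\sqrt{K/N}$. Hence $J_{Y_0}=\mu J_0+\tilde O(\sqrt K)$ and $\kappa=2\sigma^2NK(1+\tilde O(\beta))$. By Lemma 4(iii), the singular values of $J_{Y_0}$ are of order $\sqrt{NK}$. Thus $\|(I-P)B\|\lesssim\|J_{Y_0}^*B\|/\sqrt{NK}$ for any $B$, and Lemma 4(iii)–(iv) gives

$$PJ_0\lesssim\sqrt K,\qquad(I-P)H\lesssim\beta N,\qquad(I-P)\tilde J_f\lesssim\beta\sqrt{NK}.\tag{7}$$

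Let $Z$ have columns $(1,\epsilon_f)$, and let $Z_2$ have columns $\mathrm{vec}(\epsilon_f\epsilon_f^T-I)$. The latter columns have norm $O(K)$ and a bounded second-moment operator. Matrix Bernstein and (T2) give

$$ZZ^T=F(I+\tilde O(\beta)),\qquad\|Z_2\|^2\lesssim F+K^2.\tag{8}$$

Let $B=[PX_f]_f$. By (7), $B=(H+\tilde O(\beta N))\,S\,\mathrm{Diag}(\lambda)$. By (8) and Lemma 4(iv), $B$ has rank $K$ and $\sigma_K(B)\ge\sigma N\sqrt F/2$. Its column and row projectors $\Pi_{\rm c},\Pi_{\rm r}$ are within $\tilde O(\beta)$ of the projectors $\Pi_H,\Pi_S$ onto the range of $H$ and the row space of $S$.

### C. Contraction of Step 4

The following estimates hold uniformly over $z\in\mathcal Z$. Put $u=z-z^\star$, so that $\sum_fu_f=0$, $\|u_f\|_\infty\lesssim N^{-1/2}$ and $\|u_f\|\lesssim1$. Step 4 forms $B+E$, with columns $E_f=P(u_f\bullet X_f-X_f)$. Since

$$[u_f\bullet X_f-X_f]_{ij}=[J_{W_f}u_f]_{ij}\,(1+\tilde O(N^{-1/2})),$$

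(7) gives $E_f=\sigma P\tilde J_fu_f+\tilde O(\sqrt K\|u_f\|)$. Let $G=[\tilde J_fu_f]_f$. Then $\|G\|_F\lesssim\sqrt{NK}\|u\|_F$ and

$$\|E-\sigma G\|_F\lesssim\beta\sqrt{NK}\,\|u\|_F.\tag{9}$$

*The perturbation is small in spectral norm.* For a unit $Q\in\mathcal V$, (8) and the adjoint form of Lemma 4(i) give

$$\sum_f\langle Q,\tilde J_fu_f\rangle^2\lesssim\sum_f\Big\|\sum_k\epsilon_{kf}J_{h_k}^*Q\Big\|^2\lesssim F\sum_k\|J_{h_k}^*Q\|^2\lesssim FK.$$

Hence $E\lesssim\sqrt{FK}$, and $\rho=\|E\|/\sigma_K(B)\lesssim\beta$.

*The perturbation is nearly orthogonal to the low-rank model.* Lemma 4(iv) gives $\|\Pi_HG\|_F\lesssim\beta\sqrt{NK}\|u\|_F$. The row space of $S$ lies in that of $Z$. Using Lemma 4(i), $\sum_fu_f=0$, (8) and $F\ge NK$, we obtain

$$\begin{aligned}\|G\Pi_S\|_F^2&\lesssim\frac1F\|GZ^T\|_F^2\\&\lesssim\frac KF\Big(\sum_k\Big\|\sum_f\epsilon_{kf}u_f\Big\|^2+\sum_{k,l}\Big\|\sum_f[\epsilon_f\epsilon_f^T-I]_{kl}\,u_f\Big\|^2\Big)\\&\lesssim K(1+K^2/F)\|u\|_F^2\lesssim\beta^2NK\|u\|_F^2.\end{aligned}$$

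Together with (9), this yields

$$\|\Pi_{\rm c}E\|_F+\|E\Pi_{\rm r}\|_F\lesssim\beta\sqrt{NK}\,\|u\|_F.\tag{10}$$

*The residual reproduces the perturbation.* Let $\widehat\Pi_{\rm c},\widehat\Pi_{\rm r}$ be the top-$K$ singular projectors of $B+E$, so that $R=\widehat\Pi_{\rm c}^\perp(B+E)\widehat\Pi_{\rm r}^\perp$. By the Eckart–Young theorem, $\widehat\Pi_{\rm c}^\perp B$ and $B\widehat\Pi_{\rm r}^\perp$ have at most twice the norm of $E$, in both the spectral and the Frobenius norm. Hence the two projectors are within $2\rho$ of $\Pi_{\rm c},\Pi_{\rm r}$, and

$$\|\widehat\Pi_{\rm c}^\perp B\widehat\Pi_{\rm r}^\perp\|_F=\|(\widehat\Pi_{\rm c}^\perp B)B^\dagger(B\widehat\Pi_{\rm r}^\perp)\|_F\le4\rho\|E\|_F.$$

It follows that $\|R-E\|_F\le\|\Pi_{\rm c}E\|_F+\|E\Pi_{\rm r}\|_F+8\rho\|E\|_F$. By (9) and (10),

$$\|R-\sigma G\|_F\lesssim\beta\sqrt{NK}\|u\|_F.$$

Finally, $J_{Y_f}=J_{W_f}+\tilde O(\sqrt K)$ and $s_f^T\epsilon_f=\sigma K+\tilde O(\sqrt K)$. So Lemma 4(iii) gives $\kappa^{-1}\sigma J_{Y_f}^*\tilde J_f=I+\tilde O(\beta)$, and therefore

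$$\big\|[u_f-\kappa^{-1}J_{Y_f}^*R_f]_f\big\|_F\lesssim\beta\|u\|_F.$$

Projection onto $\mathcal Z$ does not increase the distance to $z^\star$. Each iteration thus at least halves $\|u\|_F$. Initially $\|u\|_F^2\lesssim F$, so after $m$ iterations

$$\sum_f\|\widehat X_f-X_f\|_F^2\lesssim4^{-m}NKF.$$

Since $\sum_f\|X_f\|_F^2\ge\|B\|_F^2\ge\sigma^2N^2KF/4$, the theorem follows. ∎
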